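# Compressibility and Privacy in Secret Sharing: When Are Sparse Shares Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse shares of a sparse matrix are cheap to store and multiply, but they leak information. We ask whether another cheap structure can leak less. We consider Shamir-type polynomial schemes with $N$ shares, reconstruction threshold $t$ and $z$ colluding workers over a fixed finite field. The input has i.i.d. entries of density $\rho\to0$, and each share is only required to have at most the entropy of a matrix of density $\rho^\beta$, where $0<\beta<1$. If $(N-t+1)(t-z-1)<z$, sparse shares asymptotically minimize the mutual-information leakage. Otherwise, for evaluation points in a multiplicative subgroup of prime-power order, shares built from matching vectors leak strictly less. For $\beta<1/2$, all $N,t,z$ and all evaluation points, we also determine the limit of the smallest achievable advantage of a coalition in detecting a non-zero entry. It is given by the complete intersection theorem of Ahlswede and Khachatrian.

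*Index Terms:* Sparse secret sharing, compressible shares, information leakage, intersecting families, matching vectors.

## I. Introduction

A main node can offload a matrix-vector product by giving each of $N$ workers an evaluation of a random polynomial whose constant term is the private matrix. Any $t$ answers then determine the product. Uniformly random coefficients give perfect privacy, but they turn a sparse input into dense shares. Bitar, Egger, Wachter-Zeh and Xhemrishi [1] let the coefficients depend on the input. For $t=2$ without collusion, they obtained sparse shares and quantified the resulting leakage.

Sparsity is wanted because it makes the shares cheap. Low-rank matrices, Toeplitz matrices and matrices with small multiplication circuits are cheap too, and need not have any zero entries. This raises the following question.

*Can the trade-off be improved by giving the shares a structure other than sparsity?*

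All these classes contain few matrices, so shares drawn from them have low entropy. We therefore constrain only the entropy of the shares. The answer turns out to depend on the number of stragglers $N-t$ and on the gap $t-z-1$.

*Related work:* Sparse private encodings are studied in [1]–[5], and input-independent low-rank masks for one server in [6]. For storage alone, one can compress before sharing [3], but this gives up the linear reconstruction needed for computing. For two additive shares, our question is essentially an edge-isoperimetric problem. Kirshner and Samorodnitsky [7] showed that Hamming spheres are nearly extremal in the binary case, and Yu, Anantharam and Chen [8] gave single-letter formulas for general alphabets. These results concern two parties rather than overlapping coalitions.

Compressed sharings of a vector with one non-zero entry are called distributed point functions [9]. Information-theoretic privacy for them requires an honest majority [10]. Subpolynomial keys were obtained in [10], with three servers for statistical privacy and four for perfect privacy. The recent work [11] achieves perfect privacy with three servers and much shorter keys, over a prime field selected according to the domain size. These works aim at zero or negligible leakage. We quantify the leakage when it cannot be avoided.

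*Contributions:* We prove a non-asymptotic lower bound on the leakage of every polynomial scheme with low-entropy shares of an i.i.d. sparse input. For vanishing density, we then characterize the parameters for which sparse shares are optimal, using suitable evaluation points for the improved schemes. The setting of [1] is among those where sparse shares are optimal. We determine the optimal detection advantage for all $N,t,z$ when $\beta<1/2$. The optimal mutual information is determined in an explicit range of parameters, and within a factor of two for all parameters when $\beta<1/2$.

*Organization:* Sections II and III give the notation and the problem. Section IV states the results. Section V proves the lower bounds, and Section VI gives the constructions. Section VII discusses computation and shuffling, and Section VIII concludes.

## II. Notation

Logarithms are in base two and $[b]=\{1,\dots,b\}$. A matrix with $m$ entries is treated as a vector $A\in\mathbb F_q^m$. We write $A_{<j}$ for its first $j-1$ entries and $A_{-j}$ for all entries except the $j$-th. The $j$-th unit vector is $e_j$, and $\mathrm{wt}$ is the Hamming weight. We use $H$, $I$, $D_{\rm KL}$ and $\mathrm{TV}$ for entropy, mutual information, Kullback-Leibler divergence and total variation distance. Finally,
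$$h_q(x)=x\log(q-1)-x\log x-(1-x)\log(1-x).$$

## III. Problem Formulation

Fix integers $1\le z<t\le N<q$, with $q$ a prime power, and distinct points $\alpha_1,\dots,\alpha_N\in\mathbb F_q^*$.

**Definition 1 (Polynomial scheme).** Given $A\in\mathbb F_q^m$, a polynomial scheme draws $R_1,\dots,R_{t-1}\in\mathbb F_q^m$ from an arbitrary distribution that may depend on $A$. Worker $i$ receives $X_i=f(\alpha_i)$, where
$$f(x)=A+xR_1+\dots+x^{t-1}R_{t-1}.$$

The entries need not be encoded independently of each other.

**Definition 2 (Sparse and compressible shares).** Let $0<\sigma\le1/2$. A scheme is *$\sigma$-sparse* if $\mathbb E\,\mathrm{wt}(X_i)\le\sigma m$ for all $i$. It is *$\sigma$-compressible* if $H(X_i)\le m\,h_q(\sigma)$ for all $i$.

Every $\sigma$-sparse scheme is $\sigma$-compressible, by subadditivity of entropy and concavity of $h_q$.

## IV. System Model and Main Results

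### A. Private Matrices and Collusions

As in [1], the entries of $A$ are independent. Each is zero with probability $1-\rho$ and otherwise uniform on $\mathbb F_q^*$, where $0<\rho<1$.

A *coalition* is a set $T\subseteq[N]$ of size $z$. It observes $X_T=(X_i)_{i\in T}$. There are $M=\binom Nz$ coalitions. Two coalitions $T,T'$ form a *covering pair* if $|T\cup T'|\ge t$.

### B. Information Leakage

The *relative leakage* of a scheme is $\varepsilon=\max_T I(A;X_T)/H(A)$, following [1]. We also use an operational measure, the *exposure*
$$\Delta=\max_T\frac1m\sum_{j=1}^m \mathrm{TV}\big(P_{X_T,A_{-j}\mid A_j\ne0},\;P_{X_T,A_{-j}\mid A_j=0}\big).$$
This is the advantage with which a coalition that knows all other entries can decide whether a random entry is zero.

Let $\varepsilon_{\rm sp}$ and $\Delta_{\rm sp}$ be the infima of these quantities over all $m$ and all $\sigma$-sparse schemes. Define $\varepsilon_{\rm cp}$ and $\Delta_{\rm cp}$ in the same way for $\sigma$-compressible schemes. *All limits are taken as $\rho\to0$ with $\sigma=\rho^\beta$, while $\beta\in(0,1)$, $q$, $N$, $t$, $z$ and the evaluation points stay fixed.*

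### C. Main Results

For an integer $0\le s\le(t-1)/2$, take $Z\subseteq[N]$ of size $t-1-2s$. Let $\varphi_s$ be the fraction of coalitions with $|T\setminus Z|\le s$, that is,
$$\varphi_s=\frac1M\sum_{k=0}^{s}\binom{N-t+1+2s}{k}\binom{t-1-2s}{z-k},\qquad \varphi^\star=\max_s\varphi_s .$$
In particular, $\varphi_0=\binom{t-1}z/\binom Nz$. Sparse shares are our benchmark.

**Proposition 1.** We have $\varepsilon_{\rm sp}\to(1-\varphi_0)\beta$ and $\Delta_{\rm sp}\to1-\varphi_0$.

The next bound holds for every $m$, $\rho$ and $q$.

**Theorem 1.** Suppose a polynomial scheme satisfies $H(X_i)\le hm$ for all $i$, and put $\delta=M(zh+\rho)$. Then
$$\max_T I(A;X_T)\ge\rho m\Big[(1-\varphi^\star)\log\frac1\delta-1\Big],\qquad \Delta\ge1-\varphi^\star-\frac{\delta}{1-\rho}.$$

For $\beta<1/2$, the bound on the exposure is asymptotically tight for all parameters.

**Theorem 2.** If $\beta<1/2$, then $\Delta_{\rm cp}\to1-\varphi^\star$, and
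$$(1-\varphi^\star)\beta\le\liminf\varepsilon_{\rm cp}\le\limsup\varepsilon_{\rm cp}\le2(1-\varphi^\star)\beta .$$

Whether sparse shares are optimal is decided by the inequality
$$(N-t+1)(t-z-1)<z. \tag{1}$$

**Theorem 3.** Let $0<\beta<1$.

1. If (1) holds, then $\varepsilon_{\rm cp}\to(1-\varphi_0)\beta$ and $\Delta_{\rm cp}\to1-\varphi_0$.
2. Suppose (1) fails and the evaluation points lie in a subgroup of $\mathbb F_q^*$ of prime-power order. Then $\varphi_1>\varphi_0$ and
$$\limsup\varepsilon_{\rm cp}\le(1-\varphi_1)\beta,\qquad\limsup\Delta_{\rm cp}\le1-\varphi_1 .$$
These two bounds are the exact limits if, in addition,
$$z=1\quad\text{or}\quad(N-t+2)(t-z-2)\le2(z-2). \tag{2}$$

Evaluation points as in part 2 exist whenever $q-1>\mathrm{lcm}(1,\dots,N-1)$, since $q-1$ then has a prime-power divisor that is at least $N$. For such points we obtain, for example, the following values.

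| $(N,t,z)$ | $\lim\varepsilon_{\rm sp}/\beta$ | $\lim\varepsilon_{\rm cp}/\beta$ |
|---|---|---|
| $(N,2,1)$ | $1-1/N$ | $1-1/N$ |
| $(N,3,1)$ | $1-2/N$ | $0$ |
| $(4,4,2)$ | $1/2$ | $1/2$ |
| $(5,4,2)$ | $7/10$ | $3/5$ |

The first row is the setting of [1]. More generally, (1) always holds when $t=z+1$. The last two rows show that tolerating one straggler can make sparse shares suboptimal.

## V. Leakage of Compressible Shares

We show that every coalition can flag a small set of positions, so that each non-zero entry is flagged by at least one member of every covering pair. The coalitions that miss an entry then form a family without covering pairs, and such a family cannot be large.

### A. Families Without Covering Pairs

Having no covering pair is a threshold version of the $Q^2$ condition of Hirt and Maurer [12].

**Lemma 1.**

1. A family of coalitions without a covering pair has at most $\varphi^\star M$ members.
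2. If (1) holds, then $\varphi^\star=\varphi_0$. If (1) fails, then $t\ge3$ and $\varphi_1>\varphi_0$, and (2) implies $\varphi^\star=\varphi_1$.
3. We have $\varphi^\star=1$ if $t>2z$, and $\varphi^\star\le1/2$ otherwise.

*Proof.* See Appendix A. ∎

By part 3, Proposition 1 and Theorem 1, no structure improves on sparsity by more than an asymptotic factor of two when $t\le2z$.

### B. From Flags to Leakage

**Lemma 2.** Let $\delta>0$ and $0\le\varphi\le1$. Suppose that, for each $T$ and $j$, a bit $F_{T,j}$ is a function of $(X_T,A_{<j})$, and that:

- $\sum_j\Pr(F_{T,j}=1)\le\delta m$ for every $T$;
- whenever $A_j\ne0$, at most $\varphi M$ coalitions have $F_{T,j}=0$.

Then $\max_TI(A;X_T)\ge\rho m[(1-\varphi)\log(1/\delta)-1]$ and $\Delta\ge1-\varphi-\delta/(1-\rho)$.

*Proof.* Both bounds are trivial for $\delta>1$, so let $\delta\le1$. Let $J$ be uniform on $[m]$ and independent of everything else. Let $E$ be the indicator of $A_J\neq0$, which is independent of $J$. Put
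$$a_T=\Pr(F_{T,J}=1\mid E=1),\qquad b_T=\Pr(F_{T,J}=1)\le\delta .$$
By the second hypothesis, the average of $a_T$ over $T$ is at least $1-\varphi$. Fix $T$ with $a_T\ge1-\varphi$.

Since the entries of $A$ are independent,
$$I(A;X_T)=\sum_jI(A_j;X_T,A_{<j})\ge m\,I(E;F_{T,J}\mid J)\ge m\,I(E;F_{T,J}).$$
Write the last mutual information as an average of divergences and keep only the term $E=1$. This gives
$$I(E;F_{T,J})\ge\rho\,D_{\rm KL}\big(\mathrm{Ber}(a_T)\,\|\,\mathrm{Ber}(b_T)\big)\ge\rho\Big[a_T\log\frac1\delta-1\Big],$$
because binary entropy is at most one. This proves the first bound.

Used as a test for $A_j\ne0$, the bit $F_{T,j}$ has average advantage
$$a_T-\Pr(F_{T,J}=1\mid E=0)\ge a_T-\frac{\delta}{1-\rho}.$$
This proves the second bound. ∎

### C. Proof of Theorem 1

For each covering pair, fix an order $(T,T')$. Lagrange interpolation from $t$ shares indexed by $T\cup T'$ gives
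$$A=Y+Y',$$
where $Y$ is a linear function of $X_T$ and $Y'$ is a linear function of $X_{T'}$. In particular, $H(Y)\le zhm$.

Let $\hat Y_j$ be the most likely value of $Y_j$ given $Y_{<j}$, with ties broken by a fixed rule. A distribution with largest mass $p$ has entropy at least $\log(1/p)\ge1-p$. Hence
$$\sum_j\Pr(Y_j\ne\hat Y_j)\le\sum_jH(Y_j\mid Y_{<j})\le zhm. \tag{3}$$

Both coalitions can compute $\hat Y_j$ from their own shares and $A_{<j}$, because $Y_{<j}=A_{<j}-Y'_{<j}$. For this pair, let $T$ flag $j$ if $Y_j\ne\hat Y_j$, and let $T'$ flag $j$ if $Y'_j\ne-\hat Y_j$.

If neither coalition flags $j$, then $A_j=0$. If either one flags $j$, then $Y_j\ne\hat Y_j$ or $A_j\ne0$. By (3), each of them flags at most $(zh+\rho)m$ positions in expectation.

Now set $F_{T,j}=1$ if $T$ flags $j$ in at least one covering pair to which it belongs. There are fewer than $M$ such pairs, so the first hypothesis of Lemma 2 holds with $\delta=M(zh+\rho)$. When $A_j\ne0$, the coalitions with $F_{T,j}=0$ contain no covering pair. By Lemma 1, the second hypothesis holds with $\varphi=\varphi^\star$. Lemma 2 gives the theorem. ∎

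## VI. Compressible Secret Sharing

We first share a single non-zero entry, and then extend the sharing to a whole matrix.

### A. Sharing One Entry

The following is a distributed point function whose outputs are evaluations of a polynomial.

**Definition 3 (Point sharing).** An *$s$-private point sharing* of length $L$ and cost $K$ assigns to each $(j,a)\in[L]\times\mathbb F_q$ a random polynomial $g_{j,a}(x)$ with coefficients in $\mathbb F_q^L$, such that:

1. $\deg g_{j,a}\le2s$ and $g_{j,a}(0)=ae_j$;
2. for every $S\subseteq[N]$ with $|S|\le s$, the law of $(g_{j,a}(\alpha_i))_{i\in S}$ does not depend on $(j,a)$;
3. at most $2^K$ polynomials occur, over all $j$ and $a$.

For $s=0$ we take $g_{j,a}=ae_j$. For general $s$ we use the standard product of two Shamir sharings [13], [14].

**Lemma 3.** If $L$ is a perfect square, there is an $s$-private point sharing of length $L$ and cost $2(s+1)\sqrt L\log q$.

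*Proof.* Write $j=(j_1,j_2)\in[\sqrt L]^2$. Draw independent uniform polynomials $u,v$ of degree at most $s$, with coefficients in $\mathbb F_q^{\sqrt L}$, subject to $u(0)=ae_{j_1}$ and $v(0)=e_{j_2}$. Their values at any $s$ non-zero points are independent and uniform. Take $g_{j,a}(x)=u(x)\otimes v(x)$. The cost follows by counting the pairs $(u,v)$. ∎

For $s=1$ the cost can be made subpolynomial. We combine the matching vectors of [15], [16] with the multiplicative masking used in private information retrieval [17]–[19] and in [10]. What we need here is a fixed field and privacy at each of the $N$ evaluations of one quadratic polynomial.

**Lemma 4.** Suppose the evaluation points lie in a subgroup of $\mathbb F_q^*$ of prime-power order. For $L=2^D$ there is a $1$-private point sharing of length $L$ and cost $2^{O(\sqrt D\log D)}=L^{o(1)}$. The implied constant depends only on $q$.

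*Proof.* See Appendix B. ∎

### B. Sharing a Matrix

For $S\subseteq[N]$, let $\pi_S(x)=\prod_{i\in S}(1-x/\alpha_i)$. This polynomial equals one at zero and vanishes at the points indexed by $S$.

**Construction 1.** Fix $0\le s\le(t-1)/2$, an $s$-private point sharing of length $L$ and cost $K$, and $\eta\in(0,1)$. Let $L$ divide $m$, and split $A$ into blocks of length $L$. Encode each block $B$ independently as follows.

1. If $\mathrm{wt}(B)=1$, write $B=ae_j$. Otherwise draw $j$ uniformly. Independently, let $a=0$ with probability $1-\eta$, and let $a$ be uniform on $\mathbb F_q^*$ with probability $\eta$.
2. Draw independently $g=g_{j,a}$, a uniform set $Z\subseteq[N]$ of size $t-1-2s$, and a uniform coalition $T^*$.
3. Encode $B$ by the polynomial
$$f_B(x)=\pi_Z(x)\,g(x)+\pi_{T^*}(x)\,\big(B-g(0)\big).$$

We have $\deg f_B\le t-1$ and $f_B(0)=B$, so this is a polynomial scheme. The first term hides $(j,a)$ from every coalition with at most $s$ members outside $Z$. The second term vanishes on $T^*$, so an empty block can serve as a decoy for that coalition. The decoys play the role of the padded zero entries in [1].

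**Lemma 5.** Suppose $\rho L\le1/2$. For all $i$ and $T$, Construction 1 satisfies
$$\frac{H(X_i)}m\le\frac{K+2N}L+h_q(\rho), \tag{4}$$
$$\frac{I(A;X_T)}m\le\rho\Big[(1-\varphi_s)\log(qL)+\log\frac M\eta\Big]+h_q(\rho^2L), \tag{5}$$
$$\Delta\le1-\varphi_s+\eta+\rho L. \tag{6}$$
For $s=0$ it also satisfies $\mathbb E\,\mathrm{wt}(X_i)\le(1/L+\rho)m$.

*Proof.* The blocks and their encodings are i.i.d., so it suffices to consider one block. The polynomial $f_B$ is determined by $(g,Z,T^*,B)$, which gives (4). For $s=0$, every evaluation of $f_B$ has weight at most $1+\mathrm{wt}(B)$, which gives the last claim.

Fix $T$, and let $V=(f_B(\alpha_i))_{i\in T}$. Let $Q_{j,a}$ be the law of $(\pi_Z(\alpha_i)g_{j,a}(\alpha_i))_{i\in T}$. For $a\ne0$, this is the law of $V$ given $B=ae_j$.

The event $|T\setminus Z|\le s$ has probability $\varphi_s$, and conditioned on any such $Z$ the law does not depend on $(j,a)$. Thus there are distributions $Q^\circ$ and $Q'_{j,a}$ such that, for all $j$ and all $a\in\mathbb F_q$,
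$$Q_{j,a}=\varphi_sQ^\circ+(1-\varphi_s)Q'_{j,a}. \tag{7}$$

Let $\bar Q$ and $\bar Q'$ be the averages of $Q_{j,a}$ and $Q'_{j,a}$ over $[L]\times\mathbb F_q^*$. Let $P_0$ be the law of $V$ given $B=0$. Restricting to the event $\{a\ne0,\ T^*=T\}$, and then to the event $\{a=0\}$, gives the pointwise bounds
$$P_0\ge\frac\eta M\,\bar Q,\qquad P_0\ge(1-\eta)\varphi_sQ^\circ. \tag{8}$$

*Leakage.* Let $a\neq0$. We have $\bar Q'\ge Q'_{j,a}/(qL)$. By (7), (8) and the joint convexity of divergence,
$$D_{\rm KL}(Q_{j,a}\|P_0)\le D_{\rm KL}(Q_{j,a}\|\bar Q)+\log\frac M\eta\le(1-\varphi_s)\log(qL)+\log\frac M\eta. \tag{9}$$

Put $B'=B$ if $\mathrm{wt}(B)\ge2$, and $B'=0$ otherwise. Each entry of $B'$ is non-zero with probability at most $\rho^2L$, so $H(B')\le Lh_q(\rho^2L)$. Moreover,
$$I(B;V)\le H(B')+\Pr(B'=0)\,I(B;V\mid B'=0).$$
Mutual information is at most the average divergence of the conditional output laws from any fixed law, which we take to be $P_0$. The value $B=0$ contributes nothing. Blocks of weight one have total probability at most $\rho L$ and satisfy (9). Dividing by $L$ proves (5).

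*Exposure.* Fix a position $j$ in the block. The other entries are independent of $B_j$, and are all zero with probability at least $1-\rho L$. In that case the law of $V$ is a mixture of the $Q_{j,a}$ if $B_j\ne0$, and is $P_0$ if $B_j=0$. By (7) and (8), both laws dominate $(1-\eta)\varphi_sQ^\circ$. Their distance is therefore at most $1-\varphi_s+\eta$, which proves (6). ∎

### C. Proofs of the Asymptotic Results

Take $\eta=1/\log(1/\rho)$ and $L=\Theta(\rho^{-\beta'})$ with $0<\beta'<1$. Then $\rho L\to0$, $h_q(\rho)\sim\rho\log(1/\rho)$ and $h_q(\rho^2L)=o(h_q(\rho))$. Lemma 5 gives
$$\varepsilon\le(1-\varphi_s)\beta'+o(1),\qquad\Delta\le1-\varphi_s+o(1). \tag{10}$$
In the other direction, Theorem 1 with $h=h_q(\sigma)=\rho^{\beta-o(1)}$ gives
$$\liminf\varepsilon_{\rm cp}\ge(1-\varphi^\star)\beta,\qquad\liminf\Delta_{\rm cp}\ge1-\varphi^\star. \tag{11}$$

*Proof of Proposition 1.* Use $s=0$ and $L=\lceil2/\sigma\rceil$. The scheme is $\sigma$-sparse for small $\rho$, and (10) with $\beta'=\beta$ gives the upper bounds.

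For the lower bounds, let $F_{T,j}=1$ if some share of $T$ is non-zero at position $j$. If $A_j\ne0$, the $j$-th coordinate of $f$ is a non-zero polynomial and has at most $t-1$ roots. So at most $\binom{t-1}z$ coalitions have $F_{T,j}=0$. Apply Lemma 2 with $\delta=z\sigma$ and $\varphi=\varphi_0$. ∎

*Proof of Theorem 2.* Choose $s$ with $\varphi_s=\varphi^\star$ and fix $\beta'\in(2\beta,1)$. Use Lemma 3 with the least square $L\ge\rho^{-\beta'}$. The right-hand side of (4) is $O(\rho^{\beta'/2})=o(\sigma)$, so the scheme is $\sigma$-compressible for small $\rho$. Apply (10) and let $\beta'\downarrow2\beta$. The lower bounds are (11). ∎

*Proof of Theorem 3.* If (1) holds, then $\varphi^\star=\varphi_0$ by Lemma 1. Part 1 follows from (11) and Proposition 1, since sparse schemes are compressible.

If (1) fails, then $t\ge3$ and $\varphi_1>\varphi_0$. Fix $\beta'\in(\beta,1)$, and use Lemma 4 with the least power of two $L\ge\rho^{-\beta'}$. The right-hand side of (4) is at most $\rho^{\beta'-o(1)}=o(\sigma)$. Apply (10) with $s=1$ and let $\beta'\downarrow\beta$. Under (2) we have $\varphi^\star=\varphi_1$, so (11) matches these bounds. ∎

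## VII. Fast Multiplication and Shuffling

In this section $A$ is an $n\times n$ matrix and $q$ is fixed.

**Remark 1 (Small circuits).** Suppose each share can be applied to a vector by a linear circuit with $S\ge n$ gates of fan-in two. There are at most $(2qS)^{3S}$ such matrices, so Theorem 1 applies with $h=3S\log(2qS)/n^2$. Let $\rho=n^{-\kappa}$ with $0<\kappa<1$, and let $S=\lceil\rho^\beta n^2\rceil$. Then $\varepsilon\ge(1-\varphi^\star)\beta-o(1)$ as $n\to\infty$. Under (1), this is the leakage of sparse shares. Thus fast transforms do not improve the trade-off.

**Remark 2 (Multiplying by our shares).** In Construction 1, each block of a share lies within Hamming distance $\mathrm{wt}(B)$ of a fixed dictionary of at most $2^{K+2N}$ vectors. Take the blocks along the rows. A worker can store each block as a nearest dictionary vector plus a sparse remainder. Given a vector to multiply, it tabulates the inner products of the dictionary with the segments of that vector. The product then costs $O((1/L+\rho)n^2+2^{K+2N}n)$ operations in expectation. This is useful only when $n$ is very large compared with $L$, and we make no claim of practical efficiency.

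**Remark 3 (Shuffling).** The main node may first permute the rows and columns, as proposed in [1]. If the permutations $\Pi$ are independent of $A$, the shuffled matrix $A'$ has the same law as $A$. Also $I(A';X_T)\le I(A;X_T)+H(\Pi)$. Shuffling therefore lowers the first bound of Theorem 1 by at most $2\log n!$ bits.

## VIII. Conclusion

For polynomial sharing of an i.i.d. matrix of vanishing density, sparse shares are asymptotically optimal among all equally compressible shares whenever (1) holds. When (1) fails, suitable evaluation points allow strictly smaller leakage. For $\beta<1/2$, the optimal exposure is given for all parameters by the largest family of coalitions without a covering pair.

We have not determined the limit of $\varepsilon_{\rm cp}$ for all parameters. By Lemma 5, $s$-private point sharings of cost $L^{o(1)}$ over the given field and evaluation points would show that it always equals $(1-\varphi^\star)\beta$. Correlated entries and several secrets per polynomial are also not treated here.

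## Appendix

### A. Proof of Lemma 1

We use the complete intersection theorem [20]. Let $1\le\lambda\le z$ and $N>2z-\lambda$. If any two members of a family of $z$-subsets of $[N]$ share at least $\lambda$ elements, then its size is at most
$$\max_{0\le r\le(N-\lambda)/2}\big|\{T:\ |T|=z,\ |T\cap[\lambda+2r]|\ge\lambda+r\}\big|.$$
We also use the Erdős-Ko-Rado theorem [21]: for $k\le N/2$, a pairwise intersecting family contains at most a fraction $k/N$ of the $k$-subsets of $[N]$.

Put $b=t-z-1\ge0$ and $c=N-t+1\ge1$. Then (1) reads $bc<z$.

*Parts 1 and 3.* If $t>2z$, then $s=z$ is admissible and $\varphi_z=1$, so both claims hold.

Let $t\le2z$, and put $\lambda=2z-t+1$. Then $1\le\lambda\le z$ and $N>2z-\lambda$. A family has no covering pair exactly when any two of its members share at least $\lambda$ elements. The $r$-th family in the theorem is empty for $r>z-\lambda=b$. For $r\le b$, put $s=b-r$. Then $\lambda+2r=t-1-2s$ and $\lambda+r=z-s$, so this family has size $\varphi_sM$. This proves part 1.

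The family defining any $\varphi_s$ has no covering pair, since the union of two members has size at most $|Z|+2s=t-1$. Hence, for $t\le2z$,
$$\varphi^\star=\max_{0\le s\le b}\varphi_s. \tag{12}$$
The members of such a family pairwise intersect, and so do their complements. Apply the Erdős-Ko-Rado theorem to whichever of the two has sets of size at most $N/2$. This gives $\varphi^\star\le1/2$.

*Part 2.* Let $0\le s\le\min\{b-1,z-2\}$. Passing from $s$ to $s+1$ removes two elements from $Z$. A coalition is gained if it has $s+1$ members outside the old $Z$ and contains neither removed element. It is lost if it has $s$ members outside the old $Z$ and contains both. Therefore
$$M(\varphi_{s+1}-\varphi_s)=\binom{c+2s}{s+1}\binom{t-3-2s}{z-s-1}-\binom{c+2s}{s}\binom{t-3-2s}{z-s-2}.$$
Both products are positive, and their ratio is
$$\frac{(c+s)(b-s)}{(s+1)(z-s-1)}.$$
So $\varphi_{s+1}-\varphi_s$ has the sign of
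$$G(s)=bc-z+1-s(c+z-b-2).$$

First let $t\le2z$. Then $b\le z-1$, so $G$ is non-increasing and the comparison applies to all $0\le s<b$.

- If $bc<z$, then $G(0)\le0$, and (12) gives $\varphi^\star=\varphi_0$.
- If $bc\ge z$, then $b\ge1$, $z\ge2$, $t\geq3$ and $\varphi_1>\varphi_0$. Condition (2) is then equivalent to $G(1)\le0$, which gives $\varphi^\star=\varphi_1$ by (12).

Now let $t>2z$. Then $t\ge3$ and $b\ge z$, so (1) fails.

- If $z=1$, then $\varphi^\star=\varphi_1=1>\varphi_0$.
- If $z\ge2$, then $G(0)>0$ gives $\varphi_1>\varphi_0$. Condition (2) fails, since $(c+1)(b-1)\ge2(z-1)$. ∎

### B. Proof of Lemma 4

Let $p$ be the characteristic of $\mathbb F_q$. Let $\gamma$ generate the subgroup containing the evaluation points. Its order $\nu$ is a power of a prime $r$, and $r\ne p$ because $\nu$ divides $q-1$. Identify $[L]$ with $\{0,1\}^D$, and let $d(j,\ell)$ denote Hamming distance.

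*Two divisibility tests.* For a prime power $k$, put
$$\chi_k(d)=\sum_{i=0}^{k-1}(-1)^i\binom di .$$
Then $\chi_k(0)=1$, and $\chi_k(d)=(-1)^{k-1}\binom{d-1}{k-1}$ for $d\ge1$. By Lucas' theorem, modulo the prime dividing $k$, the value $\chi_k(d)$ is $1$ if $k\mid d$ and $0$ otherwise.

For fixed $j$, the number $\binom{d(j,\ell)}i$ is the $i$-th elementary symmetric polynomial in the $D$ indicators of disagreement between $j$ and $\ell$. Each indicator is an affine function of one bit of $\ell$. Thus $\ell\mapsto\chi_k(d(j,\ell))$ is an integer polynomial of degree less than $k$.

Let $k_1$ and $k_2$ be the least powers of $p$ and $r$, respectively, that exceed $\sqrt D$. Define the $\{0,1\}$-valued functions
$$u_j(\ell)=\mathbb 1\big[k_1\mid d(j,\ell)\big],\qquad w_j(\ell)=\mathbb 1\big[k_2\nmid d(j,\ell)\big].$$
Since $k_1$ and $k_2$ are coprime and $k_1k_2>D$,
$$u_j(\ell)=1\ \text{ and }\ w_j(\ell)=0\quad\Longleftrightarrow\quad\ell=j. \tag{13}$$

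If an integer $y$ is $0$ or $1$ modulo $r$, then $y^\nu$ is $0$ or $1$, respectively, modulo $\nu$. Hence
$$u_j(\ell)\equiv\chi_{k_1}(d(j,\ell))\pmod p,\qquad w_j(\ell)\equiv1-\chi_{k_2}(d(j,\ell))^\nu\pmod\nu .$$

Put $k_0=\max\{k_1,\nu k_2\}=O(\sqrt D)$. Let $\mathcal U$ and $\mathcal W$ be the sets of functions from $\{0,1\}^D$ to $\mathbb F_q$ and to $\mathbb Z_\nu$, respectively, given by polynomials of degree at most $k_0$. Then $\mathcal U$ is a vector space containing every $u_j$, and $\mathcal W$ is an additive group containing every $w_j$. Counting multilinear monomials shows that each has at most $q^{(D+1)^{k_0}}$ elements.

*The sharing.* Draw $U\in\mathcal U$ and $W\in\mathcal W$ independently and uniformly. Define the $\ell$-th coordinate of $g_{j,a}$ by
$$g_{j,a}(x)_\ell=\Big(a\gamma^{-W(j)}u_j(\ell)+x\,U(\ell)\Big)\,\gamma^{W(\ell)}\,x^{w_j(\ell)}.$$
Its degree is at most two, and (13) gives $g_{j,a}(0)=ae_j$.

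*Privacy.* Write $\alpha_i=\gamma^{c_i}$. Then $g_{j,a}(\alpha_i)_\ell=U'(\ell)\gamma^{W'(\ell)}$, where
$$U'=a\gamma^{-W(j)}u_j+\alpha_iU,\qquad W'=W+c_iw_j.$$
For each $(j,a)$, the map $(U,W)\mapsto(U',W')$ is a bijection of $\mathcal U\times\mathcal W$. So $(U',W')$ is uniform, and the law of $g_{j,a}(\alpha_i)$ does not depend on $(j,a)$.

*Cost.* The polynomial is determined by $(j,a,U,W)$. We may therefore take
$$K=D+\log q+2(D+1)^{k_0}\log q=2^{O(\sqrt D\log D)}.\qquad ∎$$
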